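\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\def\deq{\triangleq}
\def\cR{\mathcal R}
\def\Ex{\mathbb E}

\title{Nonlinear Dynamical Models and\\ the Cost of Fast Tracking Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the $\sqrt T$ regret of Dynamic Mirror Descent can be improved when the losses are exp-concave, as in least squares. For an affine dynamical model in dimension $d$, regret $O(d\log T)$ is efficiently achievable. For a nonlinear contractive model the same regret is achievable in principle, but we show that its cost is exponential. If $d$ and $\log K$ exceed a constant multiple of $\log T$, the minimax regret with $K$ evaluations of the model is
\[
K^{-1/d}\sqrt T+\min\{\sqrt T,\ d\log(e+T/d^2)\}
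\]
up to absolute constants. We also treat comparators which deviate from the dynamics and switch among several models, with bounds that match for $K\le e^d$ and for $K=\infty$. Suitably tuned, Dynamic Mirror Descent is optimal among all methods using $e^d$ evaluations, although it uses only one per round. If one-way functions exist, a lower bound of the same order holds for every polynomial-time method on an explicit, time-invariant model.
\end{abstract}

\section{Introduction}

In many streaming problems, prior knowledge of the environment comes as a simulator which advances a state by one time step. Running the simulator is often the main expense of prediction. Particle filters run it on a large population of states, while fixed-gain observers run it on one. It is natural to ask what the extra runs can buy.

Hall and Willett \citeyearpar{HW13} brought such models into online convex programming. Their Dynamic Mirror Descent (DMD) alternates a gradient step with one application of a contractive model, which may be nonlinear. It has regret $O(\sqrt T)$ relative to every trajectory of that model. Their Dynamic Fixed Share (DFS) extends the guarantee to comparators which switch among several models. Both analyses use only convexity of the losses.

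A second line of work obtains much smaller regret from curvature. For exp-concave losses and static comparators, $\sqrt T$ improves to $d\log T$ \citep{HAK07}. The data-fit terms in both of Hall and Willett's experiments, squared error and a logistic pseudolikelihood, are exp-concave. Moreover, the trajectories of a contractive model depend in a Lipschitz way on just $d$ parameters. One might therefore expect a second-order version of DMD with logarithmic regret.

This paper shows that no efficient method of this kind exists. By shrinking the unobserved part of the state very slowly, a contractive model can pass about $\sqrt T$ bits to the observed part. These bits can be stored in a region of the state space which the forecaster cannot find, and each costs a constant amount of regret. We turn this mechanism into a trade-off between regret and model evaluations, and give a forecaster which attains it. The lower bounds need only squared error on one fixed coordinate.

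\section{Problem formulation}

Let $\Theta$ be the Euclidean unit ball of $\mathbb R^d$. At round $t=1,\dots,T$ the Forecaster chooses $\hat\theta_t\in\Theta$, and the Environment then reveals a differentiable loss $\ell_t$. We assume that $\|\nabla\ell_t\|\le1$ and that $e^{-\ell_t}$ is concave. The regret relative to a comparator $\theta_1,\dots,\theta_T\in\Theta$ is
\[
R_T\deq\sum_{t=1}^T\ell_t(\hat\theta_t)-\sum_{t=1}^T\ell_t(\theta_t).
\]

\emph{Step} $t$ is the transition from round $t$ to round $t+1$. For each step there are $N$ models $\Phi_t^{(i)}:\Theta\to\Theta$. All are \emph{nonexpansive}, that is, 1-Lipschitz. This is the condition $\Delta_\Phi\le0$ of \citet{HW13} for the Euclidean divergence. A comparator is \emph{admissible} if, for some indices $i_1,\dots,i_{T-1}$ with at most $m$ switches,
\[
\sum_{t=1}^{T-1}\|\theta_{t+1}-\Phi_t^{(i_t)}(\theta_t)\|\le V.
\]

\begin{definition}[Regret with a budget]
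An \emph{evaluation} returns $\Phi_t^{(i)}(z)$ for a triple $(i,t,z)$ of the Forecaster's choice, where $t$ may lie in the past or the future. Let
\[
\cR(K)\deq\inf\,\sup\,\Ex R_T.
\]
The infimum is over randomized Forecasters which make at most $K$ adaptive evaluations in total. The supremum is over models, losses and admissible comparators fixed before play begins.
\end{definition}

The Forecaster knows $T,N,m,V$, and its other computations are free. We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations which hold up to absolute constants, and $\Pi$ for Euclidean projection. Logarithms are natural unless a base is shown.

\section{Convex, curved, and computationally limited regret}

For one model and convex losses, the analysis of \citet{HW13} gives regret $O(\sqrt{T(1+V)})$ when the step size is tuned to $V$. \citet{ZLZ18} attain this rate without knowing $V$ and prove it optimal. Their lower bound relies on losses without curvature.

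For exp-concave losses and the identity model, faster rates were obtained by \citet{BW21} and refined by \citet{WZZ26}, among others. The sharpest result we know is that of \citet{Li26}. They give an efficient method with regret
\[
O\big(d\log^2T+(dTV^2)^{1/3}\log^{4/3}T\big),
\]
and a lower bound of order $d+(dTV^2)^{1/3}$ when $T\gtrsim d^2(1+V)$. Affine models also admit fast rates. If $N=1$ and $V=0$, each map is identified by $d+1$ evaluations and the losses are exp-concave in $\theta_1$, so the method of \citet{HAK07} applies.

Computational obstacles are known in neighboring problems. Standard particle filters can need exponentially many particles \citep{Sny08,Du20}, but these results concern particular algorithms. \citet{HK16} prove oracle lower bounds for prediction with many experts, and \citet{SKLV18} give conditional lower bounds for predicting hidden Markov models. Closest in spirit is the work of \citet{ABH26}. Under a planted-clique assumption, they exhibit a computational gap for exp-concave losses when the comparator revisits a few fixed points. None of these results concerns a given contractive model. In that setting DMD already rules out linear regret, and the question is the exact rate.

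\section{Dynamical models with a budget of evaluations}
\label{sec:single}

The bounds are expressed through the following quantities:
\begin{gather*}
S_1\deq\sqrt{T(1+V)},\qquad S_2\deq d\log(e+T/d^2)+(dTV^2)^{1/3},\qquad S\deq\min\{S_1,S_2\},\\
b\deq\log\frac{eNT}{m+1},\qquad H\deq(m+1)b,\qquad k\deq\min\{d,\log K\},\qquad\rho\deq K^{-1/d}.
\end{gather*}
To exclude degenerate cases, we assume that $V\le T$, $m<T$ and $H\le T$, and that $N\ge2$ if $m\ge1$.

\begin{theorem}\label{thm:main}
If $k\ge8\log(eNT)$, then
\begin{align}
\cR(K)&\gtrsim S+H+\rho\sqrt{T(1+V+H/k)},\label{eq:lower}\\
\cR(K)&\lesssim S+H+\rho\sqrt{T(1+V/\rho+H/k)}.\label{eq:upper}
\end{align}
\end{theorem}

The two bounds agree up to constants in three regimes.
\begin{itemize}
\item If $K\le e^d$, then $\cR(K)\asymp\sqrt{T(1+V+H/\log K)}+H$. For one model this is $\sqrt{T(1+V)}$, the rate of tuned DMD. Curvature then gives no benefit, even when $d$ is only of order $\log T$.
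\item If $V=0$, they agree for every $K$. With $N=1$ we obtain the formula in the abstract. Until the floor $S$ is reached, improving on DMD by a large factor $A$ costs $(\Theta(A))^d$ evaluations.
\item If $K=\infty$, then $\cR(K)\asymp S+H$. In particular, on the ball with $d\ge8\log(eT)$, the factor $\log^{4/3}T$ of \citet{Li26} can be removed if running time is ignored.
\end{itemize}
The bounds can differ when $V>0$ and $\log K\gg d$. Even then, the expression in \eqref{eq:upper} at budget $K^2$ is at most the expression in \eqref{eq:lower} at budget $K$.

For the lower bounds, write $\theta=(w,u)\in\mathbb R\times\mathbb R^{d-1}$ and use the losses
\begin{equation}\label{eq:loss}
\ell_t(w,u)=\tfrac18(x_t-w)^2,\qquad x_t\in\{-1,1\}.
\end{equation}
They satisfy our assumptions, since $(\partial_w\ell_t)^2\le\frac14=\partial_w^2\ell_t$. We first draw the models and the comparator $\theta_t=(w_t,u_t)$ at random, and then draw the $x_t$ independently with means $w_t$. Consequently
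\begin{equation}\label{eq:mse}
\Ex R_T=\tfrac18\sum_t\Ex(\hat w_t-w_t)^2.
\end{equation}

Given an integer $1\le E\le T/4$, set
\[
L\deq\lfloor(T-1)/(2E)\rfloor\ge T/(6E).
\]
We form $E$ epochs, each with $L$ \emph{loading} steps followed by $L$ \emph{reading} steps. Loading phase $e$ brings the comparator to $(0,U_e)$, where $U_e$ is a random \emph{key} with $\|U_e\|\le\frac12$. The reading phase then shrinks $u$ to $U_e/2$, using no deviation and no switches.

A \emph{loading scheme} specifies the loading phases. It consists of nonrandom models whose output has $w=0$ and depends only on $u$, together with a random initial state, indices and deviations. These must produce the keys, keep $w=0$, and respect the limits $V$ and $m$. The first key is free, as it can be the initial state. Any model we leave unspecified is the \emph{idle} map $(w,u)\mapsto(0,u)$. The reading phases are supplied by the next lemma, proved in Section~\ref{sec:proofs}.

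\begin{lemma}\label{lem:read}
Let $0<r\le1$, and let $J$ be an integer with $1\le J\le r\sqrt L$. Suppose that a loading scheme satisfies one of the following:
\begin{itemize}
\item[(a)] $\Pr(\|U_e-z\|\le r)\le1/(2K)$ for every $e$ and every $z\in\mathbb R^{d-1}$;
\item[(b)] the keys are independent and uniform on a fixed set of $2^J$ points with mutual distances at least $2r$.
\end{itemize}
Then $\cR(K)\ge EJ/2048$.
\end{lemma}

In case (b) the Forecaster pays for the information in the key. In case (a) it pays for up to $r\sqrt L$ bits per epoch, however little information the key contains.

Both bounds of Theorem~\ref{thm:main} involve the scale $r_*\deq\max\{d/\sqrt T,(d^2V/T)^{1/3}\}$. Direct substitution gives
\begin{equation}\label{eq:scale}
d\max\{1,V/r_*\}=r_*^2T/d=\max\{d,(dTV^2)^{1/3}\}.
\end{equation}
Note that $r_*\ge1$ exactly when $d^2\max\{1,V\}\ge T$, and that $(dTV^2)^{1/3}=\sqrt{TV}\,(d^2V/T)^{1/6}$. Hence $S\asymp S_1$ if $r_*\ge1$, and $S\asymp S_2$ if $r_*<1$.

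\medskip\noindent\textbf{Proof of \eqref{eq:lower}, terms not involving $H$:}
We begin with the elementary bound
\begin{equation}\label{eq:plain}
\cR(K)\gtrsim1+V+(m+1)\log N.
\end{equation}
If all models are zero, the first $\min\{T,1+\lfloor V\rfloor\}$ values $w_t$ can be independent signs. If $N\ge2$, take instead $m+1$ stretches of $\lfloor\log_2N\rfloor$ steps, truncated at the horizon. Let the models be constant maps such that every sign pattern on a stretch is produced by one index. By \eqref{eq:mse}, each independent sign costs at least $1/8$. This proves \eqref{eq:plain}.

Bound \eqref{eq:plain} settles $T<16$, so assume $T\ge16$, which forces $d\ge30$. It also gives $\cR(K)\gtrsim E$ whenever $E\lesssim1+V+m$. For such $E$ we may replace $J$ by $J+1$ in the conclusion of Lemma~\ref{lem:read}, up to a constant, and allow $J=0$. Thus rounding $J$ down is harmless.

\emph{The term $\rho\sqrt{T(1+V)}$.} If $\rho<1/T$, the whole last term of \eqref{eq:lower} is at most 2. So assume $\rho\ge1/T$. Let
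\[
q\deq\min\{d-1,\lceil\log K\rceil\},\qquad s\deq1/(2\sqrt q),
\]
and let $U$ be uniform on the cube $Q\deq[0,s]^q$ in the first $q$ coordinates of $u$. The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$, so $\Pr(\|U-z\|\le r)\le(9r)^q$. Keys uniform on $Q$ therefore satisfy (a) with radius
\begin{equation}\label{eq:rK}
r_K\deq\tfrac19(2K)^{-1/q}\ge\rho/(18e).
\end{equation}
The inequality is immediate if $q=\lceil\log K\rceil$. If $q=d-1$, it follows from $K^{-1/q}=\rho\cdot\rho^{1/(d-1)}$ and $T^{1/(d-1)}\le e$.

Take $E=1+\lfloor V/8\rfloor$ and $U_e=U$ for all $e$. Restoring $U$ from $U/2$ is a deviation of at most $1/4$, so this is a loading scheme. With $J=\lfloor r_K\sqrt L\rfloor$ we obtain
\[
\cR(K)\gtrsim Er_K\sqrt L\gtrsim\rho\sqrt{T(1+V)}.
\]

\emph{The term $S$.} We use case (b) and load each new key by a single deviation. Recall that a ball of radius $R$ in $\mathbb R^{d-1}$ contains at least $(R/2r)^{d-1}$ points with mutual distances at least $2r$.

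If $r_*\ge1$, take $E=1+\lfloor V/8\rfloor$, $R=\frac12$, $r=\frac18$ and $J=\lfloor\min\{d-1,\sqrt L/8\}\rfloor$. Then $J+1\gtrsim\sqrt{T/(1+V)}$, so $\cR(K)\gtrsim S_1$.

If $r_*<1$, take $E=1+\lfloor V/r_*\rfloor$, $R=r_*/2$ and $r=r_*/8$. Each new key costs deviation at most $r_*$. By \eqref{eq:scale}, $E\le2r_*^2T/d^2\le T/4$, and hence $r\sqrt L\ge d/28$. With $J=\lfloor d/28\rfloor\ge1$ we get
\[
\cR(K)\gtrsim dE\ge\max\{d,(dTV^2)^{1/3}\}.
\]
Finally, put $y=T/d^2>1$ and take $E=1$, $R=\frac12$ and $r=y^{-1/4}/4$. There are at least $y^{(d-1)/4}$ separated points, and $r\sqrt L\ge dy^{1/4}/10$. This gives $\cR(K)\gtrsim d\log y$. Together the last two bounds yield $\cR(K)\gtrsim S_2$. \hfill$\Box$

\medskip
Lemma~\ref{lem:read} does not need the assumption on $k$. Taking $E=1$ and $q=d-1$ shows that $\cR(K)\gtrsim K^{-1/(d-1)}\sqrt T$ in every dimension $d\ge2$. So no method has regret $f(d)T^{1/2-\varepsilon}$ with $f(d)T^A$ evaluations, for any function $f$ and any constants $A,\varepsilon>0$.

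\section{Switching within a family of dynamical models}

With unlimited evaluations, switches cost only their description length $H$. With a budget they can cost much more, because the comparator can use them to load keys. A switch conveys about $b$ bits, and about $k$ new bits make a key usable again.

\medskip\noindent\textbf{Proof of \eqref{eq:lower}, remaining terms:}
If $m\le3$, then $H/k\le1$ and $H\lesssim\log N+S$, so the bounds already proved suffice. Let $m\ge4$.

\emph{The term $H$.} Take $E=\lfloor m/4\rfloor$, $r=\frac18$ and $J=\lfloor\min\{\log_2L,\sqrt L/8\}\rfloor\le d-1$. Choose points $c_1,\dots,c_{2^J}$ of norm at most $\frac12$ with mutual distances at least $\frac14$. At the $i$th step of each loading phase, $i\le2^J$, let model 2 be the constant map with value $(0,c_i)$. The comparator loads a key by leaving the idle model 1 for a single step, which takes at most two switches. Case (b) gives
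\[
\cR(K)\gtrsim E(J+1)\gtrsim m\log(eT/m).
\]
Combined with \eqref{eq:plain}, this shows $\cR(K)\gtrsim H$.

\emph{The term $\rho\sqrt{TH/k}$.} Assume again that $\rho\ge1/T$, and keep $q,s,Q$ as above. Set
\[
h\deq\lfloor T/m\rfloor,\qquad\beta\deq\lfloor\log_2(1+(N-1)h)\rfloor,\qquad\nu\deq\lceil q/\beta\rceil,\qquad E\deq\lfloor m/(6\nu)\rfloor.
\]
We have $\beta\ge\max\{1,\log_2(NT/m)-3\}\gtrsim b$. Since $b\le k$ and $q\le k+1$, it follows that $\nu\lesssim k/b$. If $E=0$, then $H/k\lesssim1$ and there is nothing more to prove. Otherwise $E\gtrsim H/k$ and $L\ge\nu h$.

Split the $q$ coordinates into $\nu$ groups of size at most $\beta$. Give each group its own window of $h$ steps in every loading phase. A group supports at most $2^\beta-1\le(N-1)h$ nonzero vectors $v$ with entries in $\{0,s/2\}$. Assign each such $v$ to a different pair consisting of an index $i\ge2$ and a step in the window. At that step, let model $i$ be
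\[
(w,u)\mapsto\Pi_\Theta(0,u+v).
\]

With at most $2\nu$ switches, the comparator can now add any vector of $\{0,s/2\}^q$ to $U_e/2$. All intermediate points lie in $Q$, so the projection is inactive. Let $U_1$ be uniform on $Q$ and set $U_{e+1}=U_e/2+W_e$, with independent $W_e$ uniform on $\{0,s/2\}^q$. Every key is then uniform on $Q$, and at most $2\nu E\le m$ switches are used. Case (a) and \eqref{eq:rK} give
\[
\cR(K)\gtrsim Er_K\sqrt L\gtrsim\rho\sqrt{TH/k}.\tag*{$\Box$}
\]

For comparison, the decomposition in \citet[Section 6]{HW13} bounds the regret of DFS by $O(\sqrt{T(1+V+m)}+H)$, once its step size is tuned and its weights use the rate 1 permitted by exp-concavity. Suppose that $K\le e^d$ is polynomial in $NT$ and that, say, $m\le T^{0.9}$. Then $H/\log K$ is of order $m+1$, so this bound is optimal.

\section{A forecaster which attains the trade-off}

We aggregate many copies of DMD, each confined near a simulated trajectory and occasionally restarted on a grid. The restarts make most copies coincide, so that they can share evaluations. Weighting restart schedules is a standard device \citep{GLL12}, and limiting the number of remembered switches resembles pruning in multiple hypothesis tracking \citep{Reid79}. Grids over model parameters, as opposed to states, appear in \citet{HW15}.

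Fix a resolution $r$ with either $r=1$ or $5\rho\le r<1$, $r>0$. If $r<1$, let $Z$ be a maximal $r$-separated subset of $\Theta$ and let $M=\lfloor V/r\rfloor$. If $r=1$, let $Z=\{0\}$ and $M=0$. Put
\[
j\deq\lfloor k/(8b)\rfloor\ge1,\qquad\Lambda\deq\lceil jT/(m+1)\rceil.
\]

An \emph{expert} chooses indices $i_1,\dots,i_{T-1}$ with at most $m$ switches, and integers $n_1,\dots,n_{T-1}\ge0$ with sum at most $M$. Step $t$ is a \emph{cut} if any of the following holds:
\begin{itemize}
\item $n_t\ge1$;
\item $\Lambda$ divides $t$;
\item $i_{t+1}\ne i_t$, and the number of switches up to and including this one is a multiple of $j$.
\end{itemize}
The cuts divide the rounds into intervals. At the first round of an interval, the expert sets an anchor $z_t$ and a prediction $y_t$ equal to the same point of $Z$. Within the interval it updates
\begin{equation}\label{eq:update}
\tilde y_t=\Pi_{\Theta\cap B(z_t,2r)}\big(y_t-\eta\nabla\ell_t(y_t)\big),\qquad
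y_{t+1}=\Phi_t^{(i_t)}(\tilde y_t),\qquad z_{t+1}=\Phi_t^{(i_t)}(z_t),
\end{equation}
where $B(z,R)$ is a closed ball and $\eta$ is a common step size.

The first grid point is arbitrary. After a cut at $t$, the new grid point must belong to
\[
Z\cap B\big(\Phi_t^{(i_t)}(z_t),(n_t+3)r\big).
\]
This set is nonempty and has at most $(2n_t+7)^d$ elements. The expert names its choice by its rank in a fixed ordering, modulo the size of the set. The family of experts is thus fixed before any model is evaluated. The Forecaster predicts the average of all the $y_t$, with weights proportional to $\exp(-\sum_{t'<t}\ell_{t'}(y_{t'}))$.

\begin{lemma}\label{lem:upper}
Let $F(r)\deq\sqrt{T(r^2(1+H/k)+rV)}$ and $\eta=F(r)/T$. This Forecaster makes at most $K$ evaluations, and for every admissible comparator,
\[
R_T\lesssim F(r)+H+\mathbf 1_{[r<1]}\big(d\log(3/r)+dV/r\big).
\]
\end{lemma}

The proof is in Section~\ref{sec:proofs}.

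\medskip\noindent\textbf{Proof of \eqref{eq:upper}:}
The last term of \eqref{eq:upper} is $F(\rho)$, and $F(5\rho)\le5F(\rho)$. Choose $r=\min\{1,\max\{5\rho,r_*\}\}$.

If $r<1$, then $k=d$ and $S\asymp S_2$. Since $r\ge r_*$, \eqref{eq:scale} gives $d\log(3/r)+dV/r\lesssim S_2$. Also $F(r)\le F(5\rho)+F(r_*)$, and
\[
F(r_*)^2=\frac{r_*^2T}{d}\Big(d+H+\frac{dV}{r_*}\Big)\le S_2(2S_2+H).
\]

If $r=1$ and $\rho\ge\frac15$, then $F(1)\le5F(\rho)$. In the remaining case $k=d$ and $r_*\ge1$, so $S\asymp S_1$ and $T/d\le S_1$. Then
\[
F(1)\le S_1+\sqrt{TH/d}\le2S_1+H.\tag*{$\Box$}
\]

\section{An explicit time-invariant model}

The hard models above vary with time and are available only through evaluations. Neither feature is essential to the $\sqrt{T(1+V)}$ barrier.

\begin{theorem}\label{thm:explicit}
Assume that one-way functions exist. Fix an integer $A\ge1$, let $T=\kappa^A$, and let $V=V(\kappa)\in\{0,\dots,T\}$ be computable in time polynomial in $\kappa$. For each $\kappa$ there is a single nonexpansive map $\Phi$, in dimension $d=\Theta(\kappa)$, with the following properties.
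\begin{itemize}
\item[(i)] A fixed deterministic program computes $\Phi$ to $p$ bits in time polynomial in $\kappa$ and $p$.
\item[(ii)] There is a distribution over losses \eqref{eq:loss} and comparators with deviation at most $V$ from $\Phi$, on which every randomized polynomial-time Forecaster has $\Ex R_T\gtrsim\sqrt{T(1+V)}$ for all large $\kappa$.
\end{itemize}
\end{theorem}

For $V=0$, Theorem~\ref{thm:main} gives regret $O(d\log d)$ on this model with unlimited computation, while polynomial time forces regret $\Omega(d^{A/2})$.

We use two published results. First, if one-way functions exist, there is a polynomial-time map $G:\{0,1\}^\kappa\to\{\pm1\}^T$ whose output on a uniform seed no randomized polynomial-time test distinguishes from uniform with non-negligible advantage \citep{HILL99}. Second, for some absolute constant $0<\delta\le\frac18$, there are binary codes with $\kappa$ message bits and length $O(\kappa)$ which can be encoded, and decoded from any $\delta$ fraction of errors, in polynomial time \citep{Spi96}. Cryptographic lower bounds for learning go back at least to \citet{KV94}, and \citet{DNV19} combine pseudorandomness with codes in robust classification.

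\medskip\noindent\textbf{Proof of Theorem~\ref{thm:explicit}:}
\emph{The states.} For $\xi\in\{0,1\}^\kappa$, let $c_\xi$ be its codeword, written with signs and scaled to unit length. Distinct codewords have squared distance at least $8\delta$.

Let $\tau_t$ be the concatenation of the indicator vectors of $t$ modulo each of the first $2\lceil\log_2T\rceil$ primes, also scaled to unit length. Its dimension is polylogarithmic in $T$. Distinct $t,t'\le T$ agree modulo at most $\log_2T$ primes, so $\|\tau_t-\tau_{t'}\|^2\ge1$. There is a permutation matrix $P$ with $P(c_\xi,\tau_t)=(c_\xi,\tau_{t+1})$ for all $\xi,t$.

In this proof, set
\[
L=\Big\lceil\frac T{1+V}\Big\rceil,\quad\lambda=1-\frac1{2L},\quad n=\lceil\sqrt L\rceil,\quad r=\frac{\sqrt\delta}4,\quad a=\frac r{\sqrt{2n}},
\]
and for $1\le t\le T$ let
\[
u_{\xi,t}\deq\tfrac12\lambda^{(t-1)\bmod L}(c_\xi,\tau_t).
\]
The scalar factors lie in $[\frac14,\frac12]$. For vectors $v,v'$ of equal length and $\alpha,\alpha'>0$, we have $\|\alpha v-\alpha'v'\|^2\ge\alpha\alpha'\|v-v'\|^2$. Distinct points $u_{\xi,t}$ thus have squared distance at least $\delta/2>4r^2$, and the balls $B(u_{\xi,t},r)$ are disjoint.

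\emph{The model.} Define
\begin{align*}
g(u)&\deq\sum_{\xi,t}G(\xi)_{\lceil t/n\rceil}\,(r-\|u-u_{\xi,t}\|)_+,\\
\Phi(w,u)&\deq\Pi_\Theta\Big(\big(1-\tfrac1n\big)w+\frac a{nr}g(u),\ \lambda Pu\Big).
\end{align*}
The function $g$ is 1-Lipschitz, because its terms are 1-Lipschitz with disjoint supports. By convexity of the square, inputs differing by $(\Delta w,\Delta u)$ have outputs at squared distance at most
\[
\big(1-\tfrac1n\big)(\Delta w)^2+\Big(\frac{a^2}{nr^2}+\lambda^2\Big)\|\Delta u\|^2.
\]
Since $a^2/(nr^2)=1/(2n^2)\le1/(2L)\le1-\lambda^2$, the map $\Phi$ is nonexpansive.

If $u\in B(u_{\xi,t},r)$, the signs of its code coordinates differ from those of $c_\xi$ in at most a fraction $16r^2=\delta$ of the positions. Decoding these signs identifies the only seed which can contribute to $g(u)$. Summing over $t$ for that seed proves (i).

\emph{The comparator.} Draw $\xi$ uniformly, let $\sigma=G(\xi)$, and set $\theta_t=(w_t,u_{\xi,t})$ with
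\begin{equation}\label{eq:w}
w_1=0,\qquad w_{t+1}=\big(1-\tfrac1n\big)w_t+\frac an\sigma_{\lceil t/n\rceil}.
\end{equation}
Then $|w_t|\le a$ and $\theta_t\in\Theta$. The comparator follows $\Phi$ except at steps divisible by $L$. There are at most $V$ of these, and each has deviation at most 1.

Suppose first that $\sigma$ in \eqref{eq:w} is uniformly random. Consider the $n$ steps governed by one sign, and condition on all the other signs. After $i\ge n/2$ of these steps, the two possible values of $w$ differ by $2a(1-(1-1/n)^i)\ge a/2$. Earlier observations are independent of this sign, and $na^2\le\frac12$. By Lemma~\ref{lem:two} below, the block contributes expected squared error at least $(n/2)(a^2/64)=r^2/256$. There are $\lfloor(T-1)/n\rfloor\gtrsim\sqrt{T(1+V)}$ complete blocks. Hence
\[
\Ex\sum_t(\hat w_t-w_t)^2\ge c\sqrt{T(1+V)}
\]
for an absolute constant $c>0$.

Now consider the following test. Given $\sigma$, it computes \eqref{eq:w}, samples the observations, runs the Forecaster, and accepts with probability $\sum_t(\hat w_t-w_t)^2/(4T)$. It needs no seed, since $\Phi$ is the same for all seeds. Rounding probabilities to $\kappa$ bits has a negligible effect. Pseudorandomness therefore implies that the expected error for $\sigma=G(\xi)$ is at least $c\sqrt{T(1+V)}-o(1)$. With \eqref{eq:mse}, this proves (ii). \hfill$\Box$

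\section{Conclusion and future directions}

For nonlinear contractive models, the fast rates associated with exp-concave losses exist, but they require exponentially many model evaluations. With at most $e^d$ evaluations, tuned DMD is already optimal. The square-root cost of switching among models can be reduced, but only in proportion to $1/\sqrt{\log K}$.

Two cases remain open. When $V>0$ and $\log K\gg d$, we determine the logarithm of the necessary budget only up to a factor of about two. When $d\ll\log T$, the bound $K^{-1/(d-1)}\sqrt T$ still holds, but we have no matching Forecaster.

\section{Proofs}\label{sec:proofs}

We first record a form of Le Cam's two-point bound; see \citet{Tsy09}.

\begin{lemma}\label{lem:two}
Let $\sigma$ be a uniform sign. Given $\sigma$, let $x_1,\dots,x_n$ be independent signs with means $\mu_i^\sigma\in[-a,a]$, where $na^2\le\frac12$. If $\hat w$ is a function of $x_1,\dots,x_n$ and of independent randomness, then for each $i$,
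\[
\Ex(\hat w-\mu_i^\sigma)^2\ge(\mu_i^+-\mu_i^-)^2/16.
\]
\end{lemma}

\noindent\textbf{Proof:} Let $P_\pm$ be the two laws of $x$. By the arithmetic--geometric mean inequality, each coordinate contributes a factor of at least $\sqrt{1-a^2}$ to $\sum_x\sqrt{P_+(x)P_-(x)}$. By Cauchy--Schwarz,
\[
\sum_x\min\{P_+,P_-\}\ge\tfrac12\Big(\sum_x\sqrt{P_+P_-}\Big)^2\ge\tfrac12(1-a^2)^n\ge\tfrac14.
\]
The claim follows because $\frac12(\hat w-\mu_i^+)^2+\frac12(\hat w-\mu_i^-)^2\ge\frac14(\mu_i^+-\mu_i^-)^2$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:read}:}
Set
\[
n=\lfloor L/J\rfloor,\qquad a=\tfrac14\sqrt{J/L},\qquad\lambda=2^{-1/J},
\]
so that $\frac1{32}\le na^2\le\frac1{16}$. In each case we will choose independent uniform signs $\sigma_{e,j}$, for $e\le E$ and $j\le J$, and 1-Lipschitz functions $g_{e,j}$ with $g_{e,j}(U_e)=r\sigma_{e,j}$.

All $N$ models coincide during reading. Reading phase $e$ consists of $J$ blocks of $n$ steps, and any leftover steps are idle. The first step of block $j$ applies
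\begin{equation}\label{eq:readmap}
(w,u)\mapsto\Pi_\Theta\Big(\frac ar\,g_{e,j}(\lambda^{1-j}u),\ \lambda u\Big),
\end{equation}
and its other steps apply the identity. Since $\lambda^{1-j}\le2$ and $J^2\le r^2L$, the squared Lipschitz constant of \eqref{eq:readmap} is at most
\[
\frac{4a^2}{r^2}+4^{-1/J}\le\frac1{4J}+1-\frac3{4J}\le1.
\]
The comparator enters block $j$ with $u=\lambda^{j-1}U_e$. The projection is inactive along its path, so the $n$ states produced by the block have $w=a\sigma_{e,j}$. The phase ends with $u=U_e/2$, as required.

Call a Forecaster \emph{blind} if its predictions depend only on the observations and its own randomness. Observations outside block $(e,j)$ are independent of $\sigma_{e,j}$ and of the observations inside it. By Lemma~\ref{lem:two}, a blind Forecaster satisfies
\begin{equation}\label{eq:blind}
\Ex\sum_t(\hat w_t-w_t)^2\ge EJ\cdot\frac{na^2}4\ge\frac{EJ}{128}.
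\end{equation}

\emph{Case (b).} Label the $2^J$ points $c$ bijectively by vectors $\epsilon(c)\in\{\pm1\}^J$. Let
\[
g_{e,j}(u)=\sum_c\epsilon_j(c)(r-\|u-c\|)_+,\qquad\sigma_{e,j}=\epsilon_j(U_e).
\]
The open balls of radius $r$ are disjoint, so $g_{e,j}$ is 1-Lipschitz. The models are nonrandom, so every Forecaster is blind. Now apply \eqref{eq:mse} and \eqref{eq:blind}.

\emph{Case (a).} We use the hidden-bump method of oracle complexity \citep{NY83}. Draw the signs independently of the loading scheme, and let
\[
g_{e,j}(u)=\sigma_{e,j}(r-\|u-U_e\|)_+.
\]
Alongside the real run of the Forecaster, consider a \emph{null run} with the same observations and internal randomness. In the null run, evaluations are answered as if every $g_{e,j}$ were zero. These answers come from nonrandom models, so the null run is blind.

Let $\omega$ comprise the signs, the observations and the internal randomness. It determines the null run and its squared error. It is independent of the keys, because the means $w_t$ depend only on the signs.

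An evaluation can have different answers in the two runs only if it concerns a map \eqref{eq:readmap} at a point with $\|\lambda^{1-j}u-U_e\|\le r$. Given $\omega$, this has probability at most $1/(2K)$ for each evaluation of the null run. With conditional probability at least $\frac12$, it occurs for none of them, and the two runs coincide. The real run therefore has at least half the expected error of the null run. By \eqref{eq:mse} and \eqref{eq:blind}, $\Ex R_T\ge EJ/2048$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:upper}:}
For $1\le p\le n$, the number of index strings of any given length at most $n$ with fewer than $p$ switches is at most
\begin{equation}\label{eq:count}
N^p\sum_{i<p}\binom ni\le(eNn/p)^p.
\end{equation}

\emph{Evaluations.} An expert needs at most two evaluations at step $t$. They are determined by the start of its current interval, the grid point chosen there, and its indices from that round through $t$. This index string has length at most $\Lambda$ and fewer than $j$ switches. By \eqref{eq:count}, there are at most $(2e^b)^j\le e^{2bj}\le e^{k/4}$ possibilities for it. The total number of evaluations is thus at most
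\[
2T^2|Z|e^{k/4}\le|Z|e^{k/2}.
\]
If $r=1$, this is at most $K$. If $r<1$, then $|Z|\le(3/r)^d$, and the total is at most $(3\sqrt e/r)^d\le\rho^{-d}=K$.

\emph{Aggregation.} By \eqref{eq:count} there are at most $e^H$ index sequences, and for $r=1$ these determine the experts. Since $j\ge k/(16b)$, each expert has at most
\[
M+2(m+1)/j\le M+32H/k
\]
cuts. If $r<1$, then $k=d\ge\log T$, and there are at most $T^M$ sequences $(n_t)$. Using $\log(2n+7)\le n+2$, the logarithm of the number of experts is at most
\[
H+M\log T+d\log(3/r)+d\sum_{\text{cuts }t}(n_t+2)\ \lesssim\ H+d\log(3/r)+dV/r.
\]
Because $e^{-\ell_t}$ is concave, the Forecaster's total loss exceeds that of any expert by at most this logarithm \citep[Section 3.3]{CL06}.

\emph{A good expert.} Use the comparator's indices, and let $v_t=\|\theta_{t+1}-\Phi_t^{(i_t)}(\theta_t)\|$. If $r<1$, choose
\[
n_t=\Big\lfloor\frac{v_1+\dots+v_t}r\Big\rfloor-\Big\lfloor\frac{v_1+\dots+v_{t-1}}r\Big\rfloor.
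\]
Start each interval $[t_0,t_1]$ at a grid point within $r$ of $\theta_{t_0}$. The deviations at steps $t_0,\dots,t_1-1$ sum to less than $r$, so nonexpansiveness gives $\|z_t-\theta_t\|\le2r$ throughout the interval. If $t_1<T$, the deviations through step $t_1$ sum to less than $(n_{t_1}+1)r$. The image of $z_{t_1}$ is then within $(n_{t_1}+2)r$ of $\theta_{t_1+1}$, so the next grid point is an allowed choice. For $r=1$ both conclusions are trivial.

Let $D_t=\|y_t-\theta_t\|$ and $\tilde D_t=\|\tilde y_t-\theta_t\|$. By \eqref{eq:update}, $\|y_t-z_t\|\le2r$, so $D_t\le4r$. Since $\theta_t$ lies in the set onto which we project, convexity of $\ell_t$ gives
\[
\ell_t(y_t)-\ell_t(\theta_t)\le\frac{D_t^2-\tilde D_t^2}{2\eta}+\frac\eta2.
\]
Within an interval $D_{t+1}\le\tilde D_t+v_t$, and therefore $D_{t+1}^2-\tilde D_t^2\le2D_{t+1}v_t\le8rv_t$. Each interval starts with $D_{t_0}\le r$. Summing over all intervals, the regret of this expert is at most
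\[
\frac{r^2(1+M+32H/k)+8rV}{2\eta}+\frac{\eta T}2\lesssim F(r).
\]
Adding the cost of aggregation completes the proof. \hfill$\Box$

\end{document}
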